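# Short Proofs for the Size and Recovery of Blocks in Binary Matrices with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent itemset mining searches a binary matrix for submatrices of 1s. Sun and Nobel studied its statistical behavior, and their main theorem states that the largest error-tolerant square submatrix recovers a planted block of logarithmic size from noisy data. We give a short proof that uses only Chernoff's inequality and union bounds, and that yields a smaller error probability and the optimal leading constant for this estimator. The constant in the original statement turns out to be incorrect at very low noise levels. Our argument gives that statement, as printed, for every choice of parameters for which it is true, and a corrected statement for the rest. We also give a short proof of their other theorem, on the largest square submatrix of 1s in a random matrix.

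## 1 Introduction

In frequent itemset mining, transactions and items index the rows and columns of a binary matrix, and the patterns of interest are submatrices of 1s. Two statistical questions arise. The first is how large a pattern chance alone can produce. The second is whether a true pattern can still be located after some entries have been flipped. Sun and Nobel [1] address these questions in their Theorems 1 and 2, and develop the subject further in [2]. We keep their two theorem numbers, and all constants quoted below are those of [1].

Our main concern is the recovery theorem. Its proof in [1] examines the L-shaped region by which a candidate square extends beyond the true block. A combinatorial fact, stated there without proof, extracts a dense square from this region. That square is then excluded by a bound for dense submatrices of pure noise, which rests in turn on a case analysis of Stirling approximations.

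None of these steps is needed. Every row of an error-tolerant submatrix is dense, so the rows of a candidate that miss the true block already form a dense rectangle of pure noise. One application of Chernoff's inequality to this rectangle outweighs the number of candidates.

The recovery theorem cannot be proved exactly as printed for all parameters, because it is false for some of them. We determine precisely when it holds, and the short proof covers that entire range, including its boundary.

### 1.1 Overview

Section 2 treats the largest square of 1s in a random matrix. Section 3 contains the recovery theorem and its complete proof, and can be read on its own. Section 4 and the Appendix show that the recovery threshold is sharp. They are not used in the proof of either theorem.

## 2 Square Submatrices of 1s in Random Matrices

Fix $0<p<1$, and let $\mathbf Z_n$ be the upper left $n\times n$ corner of an infinite array of independent Bernoulli($p$) variables. We identify a submatrix with its index set $A\times B$.

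**Definition:** $M(\mathbf Z_n)$ is the side of a largest square submatrix of 1s in $\mathbf Z_n$.

The expected number of $k\times k$ submatrices of 1s is $\mu(n,k)^2$, where $\mu(n,k)=\binom nk p^{k^2/2}$. The Stirling approximation to $\mu(n,s)$ is
$$\phi_n(s)=(2\pi)^{-1/2}\,n^{n+1/2}\,s^{-s-1/2}\,(n-s)^{-(n-s)-1/2}\,p^{s^2/2}.$$
Put $\lambda=\log_{1/p}n$. Following [1], let $s(n)$ be the root of $\phi_n(s)=1$ in $(\lambda,2\lambda)$.

To see that $s(n)$ is well defined for large $n$, note that, uniformly on $[\lambda,3\lambda]$,
$$\frac{\ln\phi_n(s)}{s}=\ln\frac{en}{s}-\frac s2\ln\frac1p+o(1),\qquad (\ln\phi_n)'(s)=\ln\frac{n}{s}-s\ln\frac1p+o(1).$$
By the first formula there is a root in $(\lambda,2\lambda)$, and every such root is $(2-o(1))\lambda$. By the second, the derivative is $-(1+o(1))\ln n$ when $s\sim2\lambda$. Hence the root is unique, and
$$\mu(n,k)\sim\phi_n(k)=n^{s(n)-k+o(1)}\qquad\text{uniformly for integers $k$ with } |k-s(n)|\le2. \tag{1}$$

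**Theorem 1** *Fix $0<\theta\le1/2$. Almost surely, for all large $n$,*
$$s(n)-1-\theta<M(\mathbf Z_n)<s(n)+\theta .$$
*In particular, $|M(\mathbf Z_n)-s(n)|<3/2$ for all large $n$.*

The last assertion is Theorem 1 of [1], which is stated there and established in [2]. The use of two moments, followed by Borel–Cantelli over $k$, comes from the work of Bollobás and Erdős [3] and Matula [4] on cliques. As we recall, the reduction below to a single overlap variable is also used in [2]. The simplification is that one inequality, $\binom ni\ge\binom nk^{i/k}$, controls all overlaps at once.

**Lemma 1** *Let $1\le k\le n$ and $\mu=\mu(n,k)$. Then $P(M(\mathbf Z_n)\ge k)\le\mu^2$. If $\mu\ge1$, then*
$$P(M(\mathbf Z_n)<k)\le 2\mu^{-1}+2k^3p^{k/4}.$$

**Proof:** Let $U$ count the $k\times k$ submatrices of 1s. The first claim is Markov's inequality. For the second we may assume $k^2p^{k/4}\le1$, as otherwise the bound is trivial.

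Let $I$ and $J$ be the numbers of rows and columns shared by two independent, uniformly chosen $k\times k$ index sets. They are independent and identically distributed, and $IJ\le(I^2+J^2)/2$. Thus
$$\frac{EU^2}{(EU)^2}=E\,p^{-IJ}\le\big(E\,p^{-I^2/2}\big)^2 .$$
A union bound over the sets of $i$ shared rows gives $P(I=i)\le\binom ki^2/\binom ni$. Moreover, $\binom ni$ is the product of the first $i$ terms of the decreasing sequence $(n-j+1)/j$, so $\binom ni\ge\binom nk^{i/k}=\mu^{i/k}p^{-ik/2}$. Therefore
$$E\,p^{-I^2/2}\le\sum_{i=0}^k\binom ki^2\mu^{-i/k}\,p^{i(k-i)/2}.$$
The two end terms are $1$ and $\mu^{-1}$. With $j=\min(i,k-i)$, each other term is at most $(k^2p^{k/4})^j\le k^2p^{k/4}$. The sum is thus at most $1+x$, where $x=\mu^{-1}+k^3p^{k/4}$. By Cauchy–Schwarz, $P(U>0)\ge(1+x)^{-2}\ge1-2x$. ∎

**Proof of Theorem 1:** For fixed $k$, both $M(\mathbf Z_n)$ and $\mu(n,k)$ are nondecreasing in $n\ge k$, and $\mu(n,k)\to\infty$. Define
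$$E_k=\{M(\mathbf Z_n)\ge k\text{ for some $n\ge k$ with }\mu(n,k)\le 1/k\},$$
$$E_k'=\{M(\mathbf Z_n)<k\text{ for some $n\ge k$ with }\mu(n,k)\ge k^2\}.$$
The first event is decided by the largest eligible $n$, if there is one, and the second by the smallest. Lemma 1 gives $P(E_k\cup E_k')\le3k^{-2}+2k^3p^{k/4}$, which is summable. Almost surely, then, neither event occurs for large $k$.

By (1), when $n$ is large, $k=\lceil s(n)+\theta\rceil$ satisfies $\mu(n,k)\le1/k$, and $k=\lfloor s(n)-\theta\rfloor$ satisfies $\mu(n,k)\ge k^2$. Hence eventually $\lfloor s(n)-\theta\rfloor\le M(\mathbf Z_n)\le\lceil s(n)+\theta\rceil-1$. ∎

## 3 Recovery

Fix $0<p<p_0<1/2$ and put $\tau=1-p_0$. An $n\times n$ matrix has 1s on an $l\times l$ block $C^*=A^*\times B^*$ and 0s elsewhere. We observe the matrix $\mathbf Y$ obtained by flipping each entry independently with probability $p$. The following criterion is due to Liu *et al.* [5].

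**Definition:** A submatrix of $\mathbf Y$ is an *approximate frequent itemset* (AFI) if the fraction of 1s in each of its rows and each of its columns is at least $\tau$.

Let $\hat C$ be a largest square AFI, with ties broken arbitrarily and $\hat C=\emptyset$ if there is none. Write
$$\Lambda(C)=\frac{|C\cap C^*|}{|C\cup C^*|},\qquad\Lambda=\Lambda(\hat C).$$
With $d(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, set
$$D=d(\tau\|p),\qquad\kappa_n=\frac{2\ln n}{D}.$$

**Theorem 2** *Let $0<p<p_0<1/2$ and $0<\varepsilon<1$. There is an $n_0=n_0(p,p_0,\varepsilon)$ such that, whenever $n\ge n_0$, $0<\alpha<1$ and $\alpha l\ge\kappa_n$,*
$$P\left(\Lambda\le\frac{1-\alpha}{1+\alpha}\right)\le\varepsilon^{\,l}.$$

For comparison, let $b=\exp\{3(1-2p_0)^2/(8p)\}$. Theorem 2 of [1] asserts that, for large $n$ and all $0<\alpha<1$,
$$l\ge\frac{12}{\alpha}(\log_bn+2)\quad\Longrightarrow\quad P\left(\Lambda\le\frac{1-\alpha}{1+\alpha}\right)\le2e^{-\frac{l(p-p_0)^2}{3p}}+2n^{-\frac{\alpha l}{6}+2\log_bn}. \tag{2}$$
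If $\ln b\le6D$, the hypothesis of (2) implies $\alpha l\ge\kappa_n$. Taking $\varepsilon=e^{-(p-p_0)^2/(3p)}$ in Theorem 2 gives the following.

**Corollary 1** *If $\ln b\le6D$, then (2) holds for large $n$, even without its second error term. For all $0<p<p_0<1/2$, it holds with $b$ replaced by $\min(b,e^{6D})$.*

Section 4 shows that (2) is false whenever $\ln b>6D$, so no valid case is lost. Pinsker's inequality gives $D\ge2(\tau-p)^2\ge2(1-2p_0)^2$, so $\ln b\le6D$ is automatic when $p\ge1/32$.

Union bounds organized by overlap are standard in the study of planted structures. Hajek, Wu and Xu [6] obtained sharp divergence thresholds for recovering a hidden community by maximum likelihood. Their estimator is given the size of the community, whereas $\hat C$ must select its own size. Balister *et al.* [7] showed that the largest subgraph of density at least $\tau$ in $G(n,p)$ has $(1+o(1))\kappa_n$ vertices, and located its order within two values. Neither result is used below.

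The proof needs two standard inequalities. For $p<q<1$ and $1\le r\le n$,
$$P\big(\mathrm{Bin}(N,p)\ge qN\big)\le e^{-Nd(q\|p)},\qquad\sum_{i=0}^r\binom ni\le\Big(\frac{en}r\Big)^r .$$
The first is Chernoff's bound [8, Theorem 1]. The second follows from $(r/n)^r\sum_{i\le r}\binom ni\le(1+r/n)^n\le e^r$.

**Proof of Theorem 2:** It suffices to obtain the bound $4\varepsilon^l$, since $\varepsilon$ can then be replaced by $\varepsilon/4$. As $l\ge\alpha l\ge\kappa_n\to\infty$, we may assume that $l$ and $\alpha l$ exceed any given constant depending on $p,p_0,\varepsilon$.

*Step 1: $\hat C$ is not much smaller than $C^*$.* Let $p_1=(p+p_0)/2$, and choose an integer $m$ with $2e^{-m\,d(p_1\|p)}\le\varepsilon$. Call a row or column of $C^*$ *bad* if at least $p_1l$ of its $l$ entries were flipped. The rows are independent, so the probability that at least $m$ are bad is at most $2^le^{-ml\,d(p_1\|p)}\le\varepsilon^l$. The same holds for columns.

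If neither event occurs, delete $m$ rows and $m$ columns of $C^*$, including all the bad ones. Each remaining row and column has fewer than $p_1l\le p_0(l-m)$ zeros, so what remains is an AFI. Thus $\hat C$ has side at least $l-m$, except with probability at most $2\varepsilon^l$.

*Step 2: a poor estimate has many wrong rows or columns.* For a square $C=A\times B$ of side $k\ge l-m$, let
$$r=r(C)=\max\{|A\setminus A^*|,\ |B\setminus B^*|\}.$$
The inequality $\Lambda(C)\le\frac{1-\alpha}{1+\alpha}$ rearranges to $|C\cap C^*|\le(1-\alpha)(k^2+l^2)/2$. Put $h=\max(k,l)\le k+m$. Since $|C\cap C^*|\ge(k-r)^2$, the inequality forces $k-r\le h\sqrt{1-\alpha}\le(1-\alpha/2)h$. Hence
$$\Lambda(C)\le\frac{1-\alpha}{1+\alpha}\quad\Longrightarrow\quad r\ge\frac{\alpha l}{2}-m. \tag{3}$$
For large $n$ the last quantity is at least $\alpha l/3$.

*Step 3: no such square is an AFI.* A square is determined by its rows and columns inside $A^*$ and $B^*$, together with those outside. So, for $r\ge1$,
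$$\#\{C:r(C)=r\}\le4^l\,(en/r)^{2r}. \tag{4}$$
The $r$ wrong rows (or columns) of $C$ contain $rk$ independent Bernoulli($p$) entries. If $C$ is an AFI, at least a fraction $\tau$ of them are 1s. Therefore
$$P(C\text{ is an AFI})\le e^{-Dr(l-m)}. \tag{5}$$
Put $c=e^{1+Dm/2}$. Since $e^{-Dl}\le n^{-2/\alpha}$, $cn/r\ge1$ and $\alpha<1$, the product of the bounds (4) and (5) is at most
$$4^l\,(cn/r)^{2r}\,n^{-2r/\alpha}\le4^l\,(c/r)^{2r/\alpha}.$$
For large $n$, every $r\ge\alpha l/3$ satisfies $c/r\le\delta:=(\varepsilon/4)^{3/2}$. The probability that some AFI of side at least $l-m$ has $r(C)\ge\alpha l/3$ is thus at most
$$4^l\sum_{r\ge\alpha l/3}\delta^{2r/\alpha}\le2\cdot4^l\,\delta^{2l/3}=2\varepsilon^l .$$
Together with Steps 1 and 2, this gives the bound $4\varepsilon^l$. ∎

## 4 Sharpness of the Recovery Threshold

A numerical example shows that (2) needs a restriction. Take $p=0.001$, $p_0=0.002$ and $\alpha=1/2$. Then $\ln b>372$, so the least $l$ allowed by (2) is below $0.07\ln n$ for large $n$. By Theorem 1, with probability tending to one, the noise outside the rows and columns of $C^*$ contains a square of 1s of side above $0.28\ln n$. In that case $\Lambda\le1/16<1/3$, although the bound in (2) tends to zero.

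The error in [1] lies in the tail estimate $P(\mathrm{Bin}(N,p)\ge qN)\le e^{-3N(q-p)^2/(8p)}$. Bernstein's inequality gives this for $p<q\le2p$, but for larger $q$ its right side can fall below $p^N$.

To locate the exact threshold, let $l=l_n\ge1$ vary with $n$, and write $\Lambda_n$ for the resulting overlap.

**Proposition 1** *Let $0<p<p_0<1/2$.*

*(i) If $\liminf l_n/\kappa_n>1$, there is a constant $K$ such that, almost surely, $\Lambda_n\ge1-K/l_n$ for all large $n$.*

*(ii) If $\limsup l_n/\kappa_n<1$, then $\Lambda_n\to0$ in probability.*

Part (i) implies the consistency statement in Corollary 1 of [1] at every noise level. (The inequality for $\Lambda_n$ is printed there in the reverse direction.)

Part (ii) shows that **(2) holds for all large $n$ if and only if $\ln b\le6D$.** Indeed, suppose that $\ln b>6D$. Fix $\alpha\in(6D/\ln b,1)$ and take the least $l$ allowed by (2). Then $l/\kappa_n\to6D/(\alpha\ln b)<1$, so the probability in (2) tends to one while its proposed bound tends to zero.

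Part (ii) rests on two lemmas, which are proved in the Appendix.

**Lemma 2** *Fix $0<\delta<1$ and suppose $l\le\kappa_n$. With probability tending to one, $\hat C$ has side at least $(1-\delta)\kappa_n$.*

**Lemma 3** *Fix $0<\eta<1/2$ and suppose $l\le(1-2\eta)\kappa_n$. There is a $\delta\in(0,1)$ such that, with probability tending to one, every square AFI $C$ of side at least $(1-\delta)\kappa_n$ has $\Lambda(C)<\eta$.*

**Proof of Proposition 1:** Part (ii) follows from the two lemmas, since $\eta$ may be taken arbitrarily small.

For (i), fix $\eta>0$ with $l\ge(1+\eta)\kappa_n$ for large $n$. Apply Step 1 with $\varepsilon=e^{-D}$, so that its failure probability is at most $2n^{-2}$. A square of side at least $l-m$ with $r(C)=r\ge m$ omits at most $r+m\le2r$ rows of $C^*$, and likewise for columns. For these squares the factor $4^l$ in (4) can be replaced by $(l+1)^{4r}$. By (5), the probability that one of them is an AFI is at most
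$$\big[e^{2+Dm}(l+1)^4\,n^2e^{-Dl}\big]^r\le n^{-\eta r}$$
for large $n$. The sum over $r\ge R:=\max(m,2/\eta)$ is at most $2n^{-2}$.

By Borel–Cantelli, almost surely for all large $n$, the square $\hat C$ has side at least $l-m$ and $r(\hat C)<R$. The deterministic implication (3), with $\alpha=2(R+m)/l$, then gives $\Lambda_n>\frac{1-\alpha}{1+\alpha}\ge1-4(R+m)/l$. ∎

## 5 Conclusion

The row and column constraints that define an AFI make its recovery properties easy to analyze: the wrong rows of a candidate are pure noise, and they must be dense. This observation replaces the extraction of dense squares and the auxiliary significance bounds in the original argument. It also gives the threshold $2\ln n/d(\tau\|p)$, across which the overlap between the largest square AFI and the planted block passes from zero to one.

## 6 Appendix

We use Hoeffding's inequality [8, Theorem 2]: a sum of $N$ independent variables, each confined to an interval of length $w$, exceeds its mean by at least $t>0$ with probability at most $e^{-2t^2/(Nw^2)}$.

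The first proof is a truncated second moment argument for a likelihood ratio, a method used for submatrix detection by Butucea and Ingster [9]. The truncation plays the role of the flatness condition in [7].

**Proof of Lemma 2:** Let $N=n-l$ and $k=\lceil(1-\delta)\kappa_n\rceil$. We work in the $N\times N$ Bernoulli($p$) matrix that avoids the rows and columns of $C^*$. Choose $q\in(\tau,1)$ and $D'$ with $d(q\|p)<D'<D/(1-\delta)$. For a set $S$ of positions, let
$$L_S=\prod_{u\in S}\Big(\frac qp\Big)^{y_u}\Big(\frac{1-q}{1-p}\Big)^{1-y_u},$$
so that $EL_S=1$. For a $k\times k$ square $C$, let $G_C$ be the event that $C$ is an AFI and that $\ln L_S\le D'k(i+j)/2$ for every $i\times j$ submatrix $S$ of $C$. Set
$$W=\binom Nk^{-2}\sum_CL_C\mathbf 1_{G_C}.$$

Then $EW$ is the probability of $G_C$ when the entries of $C$ are independent Bernoulli($q$). Under that law, $C$ fails to be an AFI with probability at most $2ke^{-2(q-\tau)^2k}$. For nonempty $S$, the variable $\ln L_S$ is a sum of $ij$ independent bounded terms, with mean $ij\,d(q\|p)\le d(q\|p)\,k(i+j)/2$. To violate its constraint, it must exceed its mean by at least $(D'-d(q\|p))\,k\sqrt{ij}$. This has probability at most $e^{-c'k^2}$ for a constant $c'>0$. There are at most $4^k$ choices of $S$, so $EW\to1$.

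If $C$ and $C'$ share $i$ rows and $j$ columns, then on $G_C$,
$$L_CL_{C'}=L_{C\cap C'}L_{C\cup C'}\le e^{D'k(i+j)/2}L_{C\cup C'}.$$
Two independent uniform $k$-subsets of an $N$-set share exactly $i$ elements with probability at most $\binom ki^2/\binom Ni\le(k^2/N)^i$. Hence
$$EW^2\le\Big(\sum_{i=0}^k\big(k^2e^{D'k/2}/N\big)^i\Big)^2\to1,$$
because $e^{D'k/2}=O(n^{(1-\delta)D'/D})$ and $(1-\delta)D'/D<1$. Thus $P(W>0)\ge(EW)^2/EW^2\to1$. ∎

**Proof of Lemma 3:** Put $\gamma=2(\tau-p)^2\eta^4$ and $\delta=\min\{\eta,\gamma/(4D)\}$. Let $C=A\times B$ be a square of side $k\ge(1-\delta)\kappa_n$ with $\Lambda(C)\ge\eta$. Then $\kappa_n\le(1+2\delta)k$ and $l\le(1-\eta)^2\kappa_n\le(1-\eta)k$.

By symmetry, assume that $r=r(C)=|A\setminus A^*|$. We have $r\ge|B\setminus B^*|\ge k-l\ge\eta k$. Also $k-r\ge\eta k$, since $\Lambda(C)\le(k-r)/k$. The strips
$$S=(A\setminus A^*)\times B,\qquad T=A\times(B\setminus B^*)$$
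are disjoint from $C^*$, and $|T\setminus S|\ge\eta^2k^2$. If $C$ is an AFI, both strips have a fraction at least $\tau$ of 1s.

Let $Q$ be the law obtained by making the entries of $S$ Bernoulli($\tau$) and leaving the rest unchanged. Whenever $S$ has a fraction at least $\tau$ of 1s, $dQ/dP\ge e^{Drk}$. Under $Q$, the expected number of 1s in $T$ is at most $\tau|T|-(\tau-p)\eta^2k^2$. Since $|T|\le k^2$, Hoeffding's inequality gives
$$P(C\text{ is an AFI})\le e^{-Drk}\,Q(T\text{ has at least }\tau|T|\text{ ones})\le e^{-Drk-\gamma k^2}.$$

For large $n$ we have $r\ge e$. By (4), the number of squares with given $k$ and $r$ is then at most
$$4^kn^{2r}=4^ke^{Dr\kappa_n}\le4^ke^{Drk+\gamma k^2/2}.$$
Summing over $r\le k$ and over $k$, the probability that any such square is an AFI is at most $\sum_{k\ge(1-\delta)\kappa_n}k\,4^ke^{-\gamma k^2/2}$, which tends to zero. ∎
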